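# A larger convergence ball for the Modified Newton method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Modified Newton method, in which one derivative serves for $m$ consecutive steps, in a real Hilbert space. Assume that $F'$ is $L$-Lipschitz and $\|F'(x)^{-1}\|\le\beta$ on a ball of radius $r$ centred at a solution. We prove convergence on this ball, with order at least $m+1$ and for every $m$, when $\beta Lr\le0.92$. Măruşter's constant is $0.732\ldots$, and the classical majorant argument gives $0.828\ldots$. The best constant valid for all $m$ is shown to be smaller than $1$ in dimension at least two, and equal to $\sqrt5-1$ on the real line. If the inverse is bounded only at the solution, the corresponding constant lies in $[0.484,0.5)$ in dimension at least two.

**AMS Subject Classification (2020).** 65J15; 65H10; 47J25

**Keywords.** modified Newton method; Shamanskii method; radius of convergence; Lyapunov function

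## 1 Introduction

The Modified Newton method for an equation $F(x)=0$ is the iteration $x_{n+1}=T(x_n)$, where

$$y_1=x,\qquad y_{k+1}=y_k-F'(x)^{-1}F(y_k),\quad k=1,\dots,m,\qquad T(x)=y_{m+1}.\tag{1.1}$$

It goes back to Traub [10] and Shamanskii [8]. Throughout, $p$ is a solution, $B(p,r)$ is a closed ball and $L$ is a Lipschitz constant of $F'$. The number $\beta$ bounds $\|F'(x)^{-1}\|$ uniformly, and $\beta_0$ bounds $\|F'(p)^{-1}\|$.

For $m=1$ the optimal radius in terms of $\beta_0$ is $2/(3\beta_0L)$; see Traub and Woźniakowski [11]. For $m=2$, the Potra–Pták method [7], Hernández-Verón and Romero [3] obtained the radius $\zeta_0/[(1+\zeta_0)\beta_0L]$, where $\zeta_0=\sqrt5-1$ is the positive root of $t^3+4t^2-8$.

Măruşter [5] treated all $m$ at once in Hilbert spaces. With $\alpha=\sqrt3-1$, his Theorem 3.1 gives convergence on $B(p,r)$ for $r\le\alpha/(\beta L)$, and its proof gives

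$$\|T(x)-p\|\le(\beta L/\alpha)^m\|x-p\|^{m+1}.$$

The hypotheses are imposed on a larger ball, whose radius grows with $m$. Argyros, Argyros, Shakhno and Yarmola [1] refined this analysis by using centre and restricted Lipschitz constants. Frozen methods under generalized Lipschitz conditions are studied in [2].

With the constants $\beta$ and $L$ alone, the classical argument runs as follows. If $h=\beta L\|x-p\|$, the triangle inequality gives $\beta L\|y_k-p\|\le e_k$, where

$$e_2=h^2/2,\qquad e_{k+1}=e_k(h+e_k/2).\tag{1.2}$$

This sequence is bounded exactly when $h\le2\sqrt2-2=0.828\ldots$, so the argument gives no larger constant valid for all $m$. To our knowledge this constant originates in Mysovskikh's theorem on the simplified Newton method, which is discussed in [6].

In this paper we reach the radius $0.92/(\beta L)$ for every $m$ in Hilbert spaces. We use only the hypotheses of [5], and only on $B(p,r)$ (Theorem 3.1). In a Hilbert space the leading harmful term in the error recursion is a linear functional of $y_k-p$, and a suitable exponential weight cancels it.

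Under these hypotheses, $0.92$ cannot be raised to $1$ even in the plane (Theorem 3.3). On the real line the exact constant valid for all $m$ is $\sqrt5-1$ (Theorem 3.4). The same weight gives the sharp asymptotic size of the attraction ball of the inner iteration as $\beta_0L\|x-p\|\uparrow1/2$ (Theorem 3.5).

We do not determine the exact constant in dimension two or more. Also, our radius is uniform in $m$. It exceeds the $m$-dependent radius given by (1.2) for every $m\ge6$, but not for $m\le5$.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space. Replacing $F$ by $u\mapsto\beta^2L\,F(p+u/(\beta L))$ preserves the method and multiplies distances by $\beta L$. It reduces the problem to $p=0$ and $\beta=L=1$. We call this *normalization*.

In this section we fix $x$ with $h=\|x\|\in(0,1)$. We assume that $F(0)=0$, that $F'$ is $1$-Lipschitz on $B=B(0,h)$, and that

$$A=F'(x),\qquad J=F'(0)$$

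are invertible with $\|A^{-1}\|\le1$ and $\|J^{-1}\|\le1$. The inner iteration is $G(y)=y-A^{-1}F(y)$. We use the Taylor estimate

$$\|F(y)-F(b)-F'(b)(y-b)\|\le\tfrac12\|y-b\|^2,\qquad y,b\in B.\tag{2.1}$$

The proofs of Lemma 2.1 and Lemma 2.2(c) expand $F$ about an auxiliary point. This device comes from the interpolation inequalities for functions with Lipschitz gradient [4, 9], and (2.3) below is a weakened form of such an inequality.

**Lemma 2.1.** *For every $y\in B$,*

$$\|AG(y)\|\le\|y\|\,\|x-y/2\|.$$

*Proof.* Put $d=\|x-y/2\|$, so that $d\ge\|y\|/2$. Let $b$ be the point of the segment $[y/2,x]$ at distance $\|y\|/2$ from $y/2$. Then $b\in B$ and $\|x-b\|=d-\|y\|/2$. The parallelogram law gives $\|b\|^2+\|y-b\|^2=\|y\|^2$.

Applying (2.1) to the pairs $(y,b)$ and $(0,b)$ and subtracting, we get $\|F(y)-F'(b)y\|\le\|y\|^2/2$. Hence

$$\|Ay-F(y)\|\le\|x-b\|\,\|y\|+\tfrac12\|y\|^2=d\,\|y\|.\qquad\square$$

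Let $\gamma\ge0$ and $R\in[h,1)$ be parameters, and put $\lambda=h/R\le1$. The operator $J+\gamma A=(1+\gamma)A-(A-J)$ is invertible, because $\|A^{-1}(A-J)\|\le h<1$. Define $w\in\mathcal H$ by

$$(J+\gamma A)^*w=x,$$

and set

$$\omega=\frac{\|w\|}{\lambda},\qquad s(y)=\frac{\|Ay\|}{\lambda},\qquad \varphi(y)=\frac{\langle w,Ay\rangle}{\lambda^2},\qquad W(y)=s(y)^2e^{-\varphi(y)}.$$

The function $W$ will be our Lyapunov function. Note that

$$\|y\|\le\lambda s(y),\qquad|\varphi(y)|\le\omega s(y).\tag{2.2}$$

We also put

$$\theta_1(\omega)=\tfrac14\left[(1+\omega)R^2-(1+\gamma)^2\omega^2\right],\qquad\theta_2(\omega)=\tfrac12R^2\omega.$$

**Lemma 2.2.**

(a) $\omega\le R/\sqrt{(1+\gamma)^2-\gamma R^2}$. *In particular, $\|w\|\le\omega<1$.*

(b) *For every $y\in B$,*

$$W(G(y))\le\lambda^2W(y)\exp\left(R^2-1+\left(\tfrac14+\tfrac\omega2\right)s(y)^2-\gamma\varphi(y)\right).$$

(c) $s(G(x))\le\lambda R^2/2$, *and* $-\varphi(G(x))\le\theta_i(\omega)$ *for* $i=1,2$.

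*Proof.* (a) We have $\|J^*w\|\ge\|w\|$, $\|A^*w\|\ge\|w\|$ and $\|A-J\|\le R$. Therefore

$$\begin{aligned}h^2=\|J^*w+\gamma A^*w\|^2&=(1+\gamma)\left(\|J^*w\|^2+\gamma\|A^*w\|^2\right)-\gamma\|(A-J)^*w\|^2\\&\ge\left[(1+\gamma)^2-\gamma R^2\right]\|w\|^2.\end{aligned}$$

Divide by $\lambda^2$.

(b) Write $s=s(y)$, $\varphi=\varphi(y)$ and $a=\langle x,y\rangle/\lambda^2$. Lemma 2.1, (2.2) and the inequality $t\le e^{t-1}$ give

$$s(G(y))^2\le\lambda^2s^2\left(R^2-a+\tfrac14s^2\right)\le\lambda^2s^2\exp\left(R^2-1-a+\tfrac14s^2\right).$$

On the other hand,

$$AG(y)=(1+\gamma)Ay-(J+\gamma A)y-(F(y)-Jy).$$

Take the scalar product with $w$. By (2.1), (2.2) and $\|w\|\le\omega$,

$$\varphi(G(y))\ge(1+\gamma)\varphi-a-\tfrac\omega2s^2.$$

When the two estimates are inserted in $W(G(y))$, the term $a$ cancels and (b) follows.

(c) Lemma 2.1 with $y=x$ gives the bound for $s(G(x))$. The bound by $\theta_2$ then follows from (2.2).

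For $\theta_1$, let $g=(A-J)^*w$ and $b=(x+g)/2$. Since $\|g\|\le h$, we have $b\in B$. Applying (2.1) to the pairs $(b,0)$ and $(b,x)$, we obtain

$$\|Ax-F(x)-(A-J)b\|\le\tfrac12\left(\|b\|^2+\|b-x\|^2\right)=\tfrac14\left(h^2+\|g\|^2\right).$$

As $\|w\|\le1$, it follows that

$$\langle w,AG(x)\rangle\ge\langle g,b\rangle-\tfrac14\|w\|\left(h^2+\|g\|^2\right)\ge\tfrac14\left[\|x+g\|^2-(1+\|w\|)h^2\right].\tag{2.3}$$

The definition of $w$ gives $x+g=(1+\gamma)A^*w$, so $\|x+g\|\ge(1+\gamma)\|w\|$. Dividing (2.3) by $\lambda^2$ and using $\|w\|\le\omega$ completes the proof. $\square$

The next lemma concerns real numbers only. It is needed for two sets of parameters:

$$\begin{aligned}&\text{Case I:}&&R=0.92,&&\gamma=0.16,&&\bar\omega=46/55,&&\theta=\theta_1;\\&\text{Case II:}&&R=0.938,&&\gamma=0.12,&&\bar\omega=0.46,&&\theta=\theta_2.\end{aligned}$$

In both cases let $M(\omega)=\frac14R^4e^{\theta(\omega)}$.

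**Lemma 2.3.** *In either case, suppose that $0\le\omega\le\bar\omega$, $0\le s\le2$, $|\varphi|\le\omega s$ and $s^2e^{-\varphi}\le M(\omega)$. Then*

$$\left(\tfrac14+\tfrac\omega2\right)s^2-\gamma\varphi\le1-R^2\qquad\text{and}\qquad M(\omega)e^{\varphi}\le(2R/3)^2.$$

*Proof.* We use the constants $K_1,K_2,t_-,t_+$ and the elementary evaluations in Table 1.

| | Case I | Case II |
|---|---|---|
| upper bound for $\theta$ on $[0,\bar\omega]$ | $0.245$ | $0.203$ |
| upper bound for $M(\bar\omega)$ | $0.209$ | $0.237$ |
| $K_1\ge(\frac14+\frac{\bar\omega}2)M(\bar\omega)$ | $0.14$ | $0.114$ |
| $K_2\ge\bar\omega^2M(\bar\omega)$ | $0.1462$ | $0.0502$ |
| $t_-,\ t_+$ | $-0.33,\ 0.49$ | $-0.21,\ 0.26$ |
| lower bounds for $t^2e^{-t}$ at $t_-,\ t_+$ | $0.151,\ 0.147$ | $0.054,\ 0.052$ |
| upper bounds for $K_1e^t-\gamma t$ at $t_-,\ t_+$ | $0.1535,\ 0.1502$ | $0.1177,\ 0.1167$ |
| $1-R^2$ | $0.1536$ | $0.120156$ |

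Table 1: Constants for Lemma 2.3.

On $(0,\bar\omega]$ we have $\theta'>-0.36$, while $\frac14+\frac\omega2$ and $\omega^2$ have logarithmic derivatives at least $2/3$. Thus $(\frac14+\frac\omega2)M(\omega)$ and $\omega^2M(\omega)$ are increasing. Consequently

$$\left(\tfrac14+\tfrac\omega2\right)s^2\le K_1e^\varphi,\qquad\varphi^2e^{-\varphi}\le K_2.$$

The function $t^2e^{-t}$ decreases on $(-\infty,0]$, increases on $[0,2]$, and exceeds $K_2$ at $t_-$ and $t_+$. Since $\varphi\le2$, we conclude that $t_-<\varphi<t_+$.

The convex function $K_1e^t-\gamma t$ is smaller than $1-R^2$ at both ends of this interval. This proves the first inequality. Finally,

$$\frac{\sqrt{M(\omega)e^\varphi}}{R}\le\frac R2\,e^{(\max\theta+t_+)/2},$$

and the right side is less than $0.665$ in Case I and less than $0.592$ in Case II. $\square$

## 3 Local convergence and bounds for the radius

Let $C$ be an open subset of the real Hilbert space $\mathcal H$. Let $F:C\to\mathcal H$ be Fréchet differentiable, with $F(p)=0$ and $B(p,r)\subset C$.

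**Theorem 3.1.** *Assume that, on $B(p,r)$, the derivative $F'$ is $L$-Lipschitz and invertible with $\|F'(x)^{-1}\|\le\beta$. Let*

$$r\le\frac{0.92}{\beta L}.$$

*Then, for every $m\ge1$ and every $x\in B(p,r)$, all the points in (1.1) lie in $B(p,r)$, and*

$$\|T(x)-p\|\le\frac23\left(\frac{\beta L}{0.92}\right)^m\|x-p\|^{m+1}.\tag{3.1}$$

*Hence the Modified Newton sequence starting at any $x_0\in B(p,r)$ stays in this ball and converges to $p$ with order at least $m+1$. The point $p$ is the only zero of $F$, and the only fixed point of $T$, in the ball.*

*Proof.* We may assume $x\ne p$. Normalize, and use the notation of Section 2 with the parameters of Case I. Then $h\le R$. Since $(1+\gamma)^2-\gamma R^2=1.210176>1.1^2$, Lemma 2.2(a) gives $\omega\le0.92/1.1=\bar\omega$.

We prove by induction that, for every $k\ge2$, the point $y_k$ is defined and

$$s(y_k)\le2,\qquad W(y_k)\le\lambda^{2(k-1)}M(\omega).\tag{3.2}$$

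For $k=2$ this follows from Lemma 2.2(c).

Assume (3.2) for some $k$. By (2.2) and $\lambda\le1$, Lemma 2.3 applies to $s(y_k)$ and $\varphi(y_k)$. Its second inequality gives $s(y_k)\le\frac23R\lambda^{k-1}$. Therefore

$$\|y_k\|\le\lambda s(y_k)\le\tfrac23\lambda^{k-1}h.\tag{3.3}$$

In particular $y_k\in B(0,h)$, so $y_{k+1}=G(y_k)$ is defined. Lemma 2.2(b) and the first inequality of Lemma 2.3 give

$$W(y_{k+1})\le\lambda^2W(y_k).$$

Lemma 2.1 gives $s(y_{k+1})\le\frac32s(y_k)\le1$. This completes the induction, and (3.3) holds for all $k\ge2$.

For $k=m+1$, inequality (3.3) is (3.1) in normalized variables. It implies $\|T(x)-p\|\le\frac23\|x-p\|$ on $B(p,r)$. This gives convergence and excludes other fixed points of $T$. Every zero of $F$ in the ball is a fixed point of $T$, so the zero is unique as well. The order follows from (3.1). $\square$

**Remark 3.1.** Estimate (3.3) does not involve $m$, so $m$ may change from one cycle to the next. It also shows that, under the hypotheses of Theorem 3.1, the simplified Newton method ($m=\infty$) converges at least R-linearly when $\beta L\|x_0-p\|<0.92$. By comparison, at $h=0.92$ the majorant (1.2) increases to infinity, with $e_6=0.83\ldots<h<e_7=1.11\ldots$.

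Often a bound for the inverse is known only at $p$. The Banach lemma and Theorem 3.1 then give the constant $0.92/1.92=0.479\ldots$. We can do better, because in this situation the vector $w$ is shorter.

**Corollary 3.2.** *Assume that $F'$ is $L$-Lipschitz on $B(p,r)$, that $F'(p)$ is invertible with $\|F'(p)^{-1}\|\le\beta_0$, and that*

$$r\le\frac{0.484}{\beta_0L}.$$

*Then all conclusions of Theorem 3.1 hold, with $\beta_0L/0.484$ in place of $\beta L/0.92$ in (3.1).*

*Proof.* By the Banach lemma, $\|F'(x)^{-1}\|\le\beta_0/0.516<\beta:=1.938\,\beta_0$ on the ball. Normalize with this $\beta$ and take the parameters of Case II. Then $h\le1.938\cdot0.484<R$ and $\|J^*w\|\ge1.938\|w\|$. From $x=(1+\gamma)J^*w+\gamma(A-J)^*w$ we get

$$h\ge(1.12\cdot1.938-0.12\cdot0.938)\|w\|=2.058\,\|w\|.$$

Thus $\omega\le0.938/2.058<\bar\omega$, and the induction (3.2)–(3.3) applies unchanged. In the original variables,

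$$\lambda=\frac{1.938\,\beta_0L\|x-p\|}{0.938}\le\frac{\beta_0L\|x-p\|}{0.484}.\qquad\square$$

If $\beta Lr<1$, or if $\beta_0Lr<1/2$, then $\|I-F'(x)^{-1}F'(p)\|<1$ for every $x\in B(p,r)$. The solution is then an attracting fixed point of each inner iteration, and one might expect $1$ and $1/2$ to be the true constants. They are not.

**Theorem 3.3.** *Let $\dim\mathcal H\ge2$ and $C=\{y:\|y\|<1/2\}$. There is a quadratic polynomial mapping $F:C\to\mathcal H$ with $F(0)=0$ and constants $L=1$, $\beta_0=1$, $\beta=2$ on $C$, for which the following holds. For some $x\in C$ and some $m$, the points $y_1,\dots,y_m$ of (1.1) lie in $C$, but $T(x)\notin C$.*

*Thus the method breaks down for a starting point in $B(0,r)$, where $r=\|x\|$ satisfies $\beta Lr<1$ and $\beta_0Lr<1/2$.*

*Proof.* It suffices to treat $\mathbb R^2$, since $F$ can be taken to be the identity on the orthogonal complement of a plane. Identify $\mathbb R^2$ with $\mathbb C$. For small $\varepsilon>0$ put

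$$d=\sqrt{1-\varepsilon^2},\qquad u=\varepsilon+id,\qquad K=\tfrac12(1+1/\varepsilon),$$

and define, at first on the whole plane,

$$F(y)=\operatorname{Re}y+iK\operatorname{Im}y-\tfrac12uy^2.$$

Then $F'(0)=\operatorname{diag}(1,K)$ and $F'$ is $1$-Lipschitz. Hence $\|F'(0)^{-1}\|=1$, and $\|F'(y)^{-1}\|\le2$ on $C$. At $x=r\bar u$ we have $F'(x)=\operatorname{diag}(1-r,K-r)$.

First take $r=1/2$, and write $2y_k=\xi_k+i\eta_k$. The inner iteration becomes

$$\begin{aligned}\xi_{k+1}&=-\xi_k+\tfrac\varepsilon2(\xi_k^2-\eta_k^2)-d\,\xi_k\eta_k,\\ \eta_{k+1}&=\varepsilon\left(-\eta_k+\tfrac d2(\xi_k^2-\eta_k^2)+\varepsilon\xi_k\eta_k\right),\end{aligned}\tag{3.4}$$

with $\xi_2=-\varepsilon/2$ and $\eta_2=\varepsilon d/2$. Three further steps give $|\xi_k|=\varepsilon/2+O(\varepsilon^2)$ for $k=3,4,5$, and

$$\eta_3=O(\varepsilon^2),\qquad\eta_4=O(\varepsilon^3),\qquad\eta_5=\varepsilon^3/8+O(\varepsilon^4).$$

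So, for small $\varepsilon$, the point $(\xi_5,\eta_5)$ belongs to

$$S=\{(\xi,\eta):\ \xi\ne0,\ \ \varepsilon\xi^2/4\le\eta\le\varepsilon\xi^2\}.$$

Suppose that $(\xi_k,\eta_k)\in S$ and $|\xi_k|\le2$. Then (3.4) gives, with absolute implied constants,

$$\xi_{k+1}=-\xi_k\left(1+\eta_k-\tfrac\varepsilon2\xi_k+O(\varepsilon^2\xi_k^2)\right),\qquad\eta_{k+1}=\tfrac\varepsilon2\xi_k^2\,(1+O(\varepsilon)).$$

Hence $(\xi_{k+1},\eta_{k+1})\in S$ for small $\varepsilon$. Moreover,

$$\log|\xi_{k+1}/\xi_k|=\eta_k-\tfrac\varepsilon2\xi_k+O(\varepsilon^2\xi_k^2),\qquad\xi_{k+1}-\xi_k=-2\xi_k+O(\varepsilon\xi_k^2).$$

Fix $\varepsilon$ sufficiently small. Then $U_k=\log|\xi_k|-\varepsilon\xi_k/4$ satisfies

$$U_{k+1}-U_k=\eta_k+O(\varepsilon^2\xi_k^2)\ge\varepsilon\xi_k^2/8.$$

Assume that $|\xi_k|\le2$ for all $k\ge5$. Then $U_k$ is increasing and bounded above, so $\xi_k\to0$. This forces $U_k\to-\infty$, a contradiction. Therefore $\|y_N\|>1$ for some $N$.

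For this fixed $N$, the point $y_N$ depends continuously on $r$. So $\|y_N\|>1$ also for some $r<1/2$. For that $r$, choose $m$ so that $y_{m+1}$ is the first inner iterate outside $C$. $\square$

On the real line the radius is larger and can be found exactly. The number $\sqrt5-1$, which appears in [3] for $m=2$, is valid there for every $m$.

**Theorem 3.4.** *Let $\mathcal H=\mathbb R$. Assume that, on $B(p,r)$, $F'$ is $L$-Lipschitz and $|F'|\ge1/\beta$. If $\beta Lr<\sqrt5-1$, then for every $m$ and every $x_0\in B(p,r)$ the method stays in $B(p,r)$ and converges to $p$ with order at least $m+1$. For every even $m$, convergence can fail when $\beta Lr=\sqrt5-1$.*

*Proof.* Normalize, and reflect if necessary, so that $x=h\in(0,\sqrt5-1)$. The function $G(y)=y-F(y)/F'(h)$ satisfies $G(0)=0$ and $|G'(y)|\le h-y$ on $[-h,h]$.

If $0\le y\le h$, then $|G(y)|\le h^2/2$. If $-h^2/2\le y\le0$, then $F(y)/F'(h)\le0$, because $F'$ has constant sign. In that case

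$$y\le G(y)\le h|y|+y^2/2\le h^3/2+h^4/8.$$

Thus $G$ maps $[-h^2/2,h]$ into $[-h^2/2,q(h)h]$, where

$$q(h)=\max\{h/2,\ h^2/2+h^3/8\}<1.$$

It follows that $|T(x)|\le q(\beta Lr)|x|$ for every $m$, which gives convergence. The order follows from Theorem 3.1 on a smaller ball.

Now let $h=\sqrt5-1$ and $F(y)=\int_0^y(1+|t-h|)\,dt$, so that $\beta=L=1$ on $\mathbb R$. For $x=h$ we have $G(h)=-h^2/2$ and $G(-h^2/2)=h^3/2+h^4/8=h$. Hence $T(h)=h$ for every even $m$. $\square$

Table 2 collects the constants that are valid for all $m$. The last row refers to the supremum of the constants that guarantee a well-defined sequence converging to $p$, under hypotheses imposed on $B(p,r)$.

| | $\beta Lr$ | $\beta_0Lr$ |
|---|---|---|
| Măruşter [5] | $0.732\ldots$ | $0.422\ldots$ |
| Majorant (1.2) | $0.828\ldots$ | $0.453\ldots$ |
| Theorem 3.1 and Corollary 3.2 | $0.92$ | $0.484$ |
| Best possible, $\dim\mathcal H\ge2$ | $<1$ | $<0.5$ |

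Table 2: Radii of convergence independent of $m$.

We finish by showing that Lemma 2.2(b) is asymptotically sharp in a natural sense. Let $0<r<1/2$. Consider all real Hilbert spaces, all mappings $F$ as above with $\|F'(p)^{-1}\|\le1$ and $F'$ $1$-Lipschitz on $B(p,r)$, and all $x$ with $\|x-p\|=r$.

Let $\varrho(r)$ be the supremum of the numbers $\varrho\in[0,r]$ with the following property: in all these cases, the iteration $y\mapsto y-F'(x)^{-1}F(y)$, started anywhere in $B(p,\varrho)$, stays in $B(p,r)$ and converges to $p$. For $r$ near $1/2$, the triangle inequality gives only $\varrho(r)\ge2(1-2r)$. The true size is asymptotic to the square root of this number.

**Theorem 3.5.** *As $r\uparrow1/2$,*

$$\varrho(r)=(1+o(1))\sqrt{2(1-2r)}.$$

*Proof.* Normalize with $\beta=1/(1-r)$. Then $h=r/(1-r)$ and $\|J^{-1}\|\le1-r$. Take $\gamma=0$ and $R=h$, so that $\lambda=1$ and $\omega\le r<1/2$. With $\delta=1-h^2=(1-2r)/(1-r)^2$, Lemma 2.2(b) gives

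$$W(G(y))\le W(y)\exp\left(-\delta+\tfrac12s(y)^2\right),\qquad y\in B(0,h).$$

Fix $0<\kappa<\kappa'<\kappa''<1$. Below, $\delta$ is taken small in terms of these three numbers only. Let

$$\Omega=\{y:\ s(y)\le1,\ W(y)\le2\kappa'\delta\}.$$

On $\Omega$ we have $|\varphi|\le s/2\le1/2$, so $s^2=We^\varphi=O(\delta)$. Hence $\varphi=O(\sqrt\delta)$, and therefore $s^2\le2\kappa''\delta$. In particular $\Omega\subset B(0,h)$. For $y\in\Omega$ we get

$$s(G(y))\le\tfrac32s(y)\le1,\qquad W(G(y))\le e^{-(1-\kappa'')\delta}\,W(y).$$

Thus $\Omega$ is invariant, and all orbits in it converge to $0$.

If $\|y\|^2\le2\kappa\delta$, Lemma 2.1 gives $s(G(y))\le\|y\|(1+\|y\|/2)$. Together with (2.2), this shows that $G(y)\in\Omega$. In the original variables we obtain

$$\varrho(r)\ge(1-r)\sqrt{2\kappa\delta}=\sqrt{2\kappa(1-2r)}.$$

Since $\kappa<1$ is arbitrary, this is the required lower bound.

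For the upper bound take $F(y)=y-y^2/2$ on $\mathbb C=\mathbb R^2$, with $p=0$ and $x=r$. Put $t=1-2r$ and $b=\sqrt{2t+t^2}$. Then $F(-t\pm ib)=\pm2i(1-r)b$ and $F'(x)=1-r$. So the iteration interchanges the two points $-t\pm ib$, and

$$\varrho(r)\le\sqrt{t^2+b^2}=\sqrt{2t(1+t)}.\qquad\square$$
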